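\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\pn}{\pi_{\mathrm{null}}}
\newcommand{\hpn}{\hat\pi_{\mathrm{null}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\lab}{\mathrm{lab}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\BS}{\mathrm{BS}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Learnability without labels in multiple testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Multiple testing can be viewed as classification in which the labels are hidden and one class-conditional distribution, the null, is known. Wadekar and Soloff showed that in this model one can compete with the best monotone function of a $p$-value, whatever the alternative. We ask which other benchmarks can be met, for test statistics of any dimension. A class of rejection regions turns out to be learnable against every alternative if and only if it does not overfit \emph{pure null data}. For every nontrivial class, the minimax classification regret equals the expected amount of this overfitting up to a squared logarithm, and revealing the labels does not change that conclusion. The criterion is weaker than finite VC dimension or finite bracketing numbers, and empirical risk minimization can fail on classes that satisfy it. Our procedure instead fits on mixtures of real statistics and simulated nulls. Its expected performance on new hypotheses is given by an exact finite-sample identity.
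\end{abstract}

\section{Introduction}\label{sec:intro}

A multiple testing procedure usually takes the shape of its rejection region as given. Each experiment is reduced to a $p$-value, and the data decide only where to cut. The empirical Bayes tradition \citep{efron2001} suggests that thousands of related experiments can support more: when the test statistics are vectors, the shape of the region can itself be learned. The difficulty is that nobody reveals which hypotheses are null.

\citet{ws2026} call this situation \emph{stochastically supervised classification}. The label $Y$, which indicates a true null, is hidden, and knowledge of the null distribution $\mu$ of the test statistic takes its place. They judge a forecast by its regret against a benchmark class. For the nondecreasing functions of a $p$-value, they prove that $m$ unlabeled tests suffice for regret $O(m^{-1/2})$ under any alternative. We ask how far this kind of supervision reaches:
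\begin{center}
\emph{For which benchmark classes can the regret be driven to zero, uniformly over alternatives?}
\end{center}

In ordinary supervised classification, the answer is the classes of finite VC dimension. Here the answer depends on one number that can be simulated before any data are collected. Let $\cA$ be a class of rejection regions, let $\mu_m$ be the empirical distribution of $m$ independent draws from the null, and define the \emph{null optimism}
\begin{equation}\label{eq:omega}
\omega_m=\E\sup_{A\in\cA}\big\{\mu_m(A)-\mu(A)\big\}.
\end{equation}
This is the excess mass that $\cA$ appears to find when there is nothing to find. We show that $\cA$ is learnable exactly when $\omega_m\to0$. Nothing is required of $\cA$ under the distribution that actually generates the data. Under that distribution uniform convergence may fail completely.

\paragraph{Our contributions.} There are three.
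\begin{enumerate}
\item We introduce a \textbf{hybrid rule}, fitted on real statistics mixed with simulated nulls. Its expected out-of-sample utility is exactly a training score on the real data minus the same score on null data. Its classification regret and the Brier regret of the associated forecast are $O(\omega_m+m^{-1/2})$ for every class and every alternative.
\item We prove a \textbf{converse for every class}. If any procedure, even one that sees the labels, has classification regret $r\ge m^{-1/2}$, then $\omega_m=O(r\log^2(e/r))$.
\item We show by examples that the criterion differs from the usual ones, and that the direct extension of isotonic calibration, empirical risk minimization, does not attain it.
\end{enumerate}

\paragraph{Related work.} The closest earlier study of learnability is that of \citet{bl1997}, who consider learning the high-density regions of a distribution relative to a known measure. They show that finite VC dimension suffices and derive lower bounds from covering numbers. In our regret formulation neither condition is the right one (Section~\ref{sec:examples}). Maximizing empirical mass minus reference mass is the excess mass method \citep{hartigan1987,polonik1995}. Its analysis rests on uniform convergence under the data distribution, as do standard guarantees for minimum volume sets and novelty detection \citep{scott2006,blanchard2010}. \citet{kalan2024} obtain distribution-free rates for Neyman--Pearson classification over VC classes. One-sided uniform convergence also characterizes the consistency of empirical risk minimization \citep{vc1991}, again under the data distribution. We know of no earlier necessary and sufficient condition for the present model, nor of nearly matching bounds that hold for every class.

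Our proofs borrow several ideas. Predicting by the increment of a potential, with unseen data replaced by random draws, goes back to \citet{cover1965} and was developed by \citet{rakhlin2012}. \citet{haghtalab2022} use simulated draws from a base measure against adversaries with bounded densities. Hybrid arguments link learning to the refutation of random labels in \citet{vadhan2017} and \citet{kothari2018}. Our converse combines smooth boosting \citep{barak2009}, the passage from boosting to sample compression \citep{freund1995}, and the chaining of information bounds \citep{asadi2018}.

\section{Framework: learnability under stochastic supervision}\label{sec:framework}

Let $(X_i,Y_i)$, $i=1,\dots,m$, be i.i.d.\ copies of $(X,Y)$, where $X$ is a test statistic in a standard Borel space $\cX$ and $Y=1$ indicates a true null. We assume the two-groups model
\[
\mathbb P\{Y=1\}=\pn\in(0,1),\qquad X\mid Y=1\sim\mu,\qquad X\mid Y=0\sim G.
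\]
The null $\mu$ is known and the alternative $G$ is arbitrary. The marginal distribution of $X$ is $F=\pn\mu+(1-\pn)G$, and $F_m$ is its empirical counterpart. We write $P(f)=\int f\,\mathrm dP$ and identify sets with their indicators.

Throughout, $\cA$ is a class of Borel sets containing $\emptyset$ and $\cX$.\footnote{We assume that $\cA=\{A_t\}$ is indexed by a standard Borel space, with $\{(t,x):x\in A_t\}$ Borel. Suprema over $\cA$ are then universally measurable and near-maximizers can be selected measurably \citep[Chapter~5]{dudley2014}. Procedures may be randomized, and are jointly universally measurable in their inputs and the point at which they are evaluated.}

\subsection{Classification regret and Brier regret}

A \emph{rule} $\phi:\cX\to[0,1]$ rejects a hypothesis with statistic $x$ with probability $\phi(x)$. If a false negative costs $\alpha$ and a false positive costs $1-\alpha$, the risk of $\phi$ is $\alpha(1-\pn)-U_\alpha(\phi)$, where
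\begin{equation}\label{eq:utility}
U_\alpha(\phi)=\alpha F(\phi)-\pn\,\mu(\phi)
\end{equation}
is its \emph{utility}. Its classification regret is $\Reg_\alpha(\phi)=\sup_{A\in\cA}U_\alpha(A)-U_\alpha(\phi)$.

A \emph{predictor} $g:\cX\to[0,1]$ has Brier score $\BS(g)=\E[(Y-g(X))^2]$. We compare it with the predictors whose rejection regions all lie in $\cA$:
\[
\cG_\cA=\big\{h:\{h\le\alpha\}\in\cA\text{ for all }\alpha\big\},\qquad
\Reg_{\cG_\cA}(g)=\BS(g)-\inf_{h\in\cG_\cA}\BS(h).
\]
When $\mu$ is uniform on $[0,1]$ and $\cA$ consists of the initial intervals, $\cG_\cA$ is the monotone class and these are the two regrets of \citet{ws2026}. We do not require a procedure to return a member of the benchmark class.

\subsection{A characterization by null optimism}

The minimax regrets are
\[
\fC_m=\sup_{0<\alpha<1}\,\inf_{\hat\phi}\,\sup_G\,\E\big[\Reg_\alpha(\hat\phi)\big],\qquad
\fB_m=\inf_{\hat g}\,\sup_G\,\E\big[\Reg_{\cG_\cA}(\hat g)\big].
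\]
The infima are over procedures that know $\mu$ and $\pn$ and observe $X_1,\dots,X_m$. Define $\fC_m^\lab$ and $\fB_m^\lab$ in the same way for procedures that also observe $Y_1,\dots,Y_m$.

\begin{theorem}\label{thm:main}
Fix $\mu$, $\pn$ and $\cA$.
\begin{enumerate}
\item[(a)] Each of $\fC_m$, $\fC_m^\lab$, $\fB_m$ and $\fB_m^\lab$ tends to zero if and only if $\omega_m\to0$.
\item[(b)] Suppose $0<\mu(A_0)<1$ for some $A_0\in\cA$. Then for all $m\ge1$,
\[
\frac{c\,\omega_m}{\log^2(em)}\le\fC_m^\lab\le\fC_m\le c'\omega_m,
\]
where $c,c'>0$ depend only on $\pn$ and $\mu(A_0)$.
\end{enumerate}
\end{theorem}

Thus knowledge of the null is a nearly complete substitute for labels. Adding them makes no new class learnable, and for fixed $\pn$ it improves the minimax classification regret by a factor of at most $O(\log^2m)$. The next two sections give the upper and lower bounds, which we combine in Appendix~\ref{app:main}.

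\section{Learning from hybrid samples}\label{sec:upper}

\subsection{Empirical risk minimization is not enough}

The obvious procedure maximizes the empirical utility $\widehat U_\alpha(A)=\alpha F_m(A)-\pn\mu(A)$ over $\cA$. For initial intervals this is the same as thresholding the isotonic regression of the pseudo-labels of \citet{ws2026}. In two dimensions it can fail at every sample size.

\begin{proposition}\label{prop:erm}
Let $\mu$ be uniform on the closed unit disk, and let $\cA$ be its closed convex subsets. For every $\alpha\in(0,1)$ there is an alternative under which, for every $m$, every maximizer $\hat A$ of $\widehat U_\alpha$ has $\Reg_\alpha(\hat A)\ge\alpha(1-\pn)/2$.
\end{proposition}

The alternative lies on an arc, and the fitted polygon passes through the observed non-nulls while missing all future ones (Appendix~\ref{app:erm}). Yet the polygon could absorb a new point of the arc at almost no cost in area. This suggests judging a new statistic by how much it would improve the fit.

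\subsection{The hybrid rule}

Fix $\alpha$ and let $b=\max\{\alpha,\pn\}$. For a finite counting measure $N$ on $\cX$, define the training score
\[
\Phi(N)=\sup_{A\in\cA}\Big\{N(A)-\frac{m\pn}{b}\,\mu(A)\Big\}.
\]
For $i=1,\dots,m$, independently draw a simulated null $Z_i\sim\mu$ and thinning variables $\xi_i\sim\mathrm{Bernoulli}(\alpha/b)$ and $\zeta_i\sim\mathrm{Bernoulli}(\pn/b)$. The $k$th hybrid sample has real statistics before position $k$ and simulated ones after it:
\[
N_k=\sum_{i<k}\xi_i\delta_{X_i}+\sum_{i>k}\zeta_i\delta_{Z_i}.
\]
The \emph{hybrid rule} is
\begin{equation}\label{eq:rule}
\hat\phi_\alpha(x)=\frac1m\sum_{k=1}^m\big\{\Phi(N_k+\delta_x)-\Phi(N_k)\big\}.
\end{equation}
Each summand lies in $[0,1]$. To carry out the rule at $x$, one may draw a single $k$ at random, so a decision costs two calls to an empirical risk minimizer.

\subsection{An exact identity and a regret guarantee}

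\begin{theorem}\label{thm:upper}
For every class $\cA$, alternative $G$, level $\alpha\in(0,1)$ and $m\ge1$,
\begin{equation}\label{eq:identity}
\E\big[U_\alpha(\hat\phi_\alpha)\big]=\frac bm\bigg\{\E\,\Phi\Big(\sum_{i=1}^m\xi_i\delta_{X_i}\Big)-\E\,\Phi\Big(\sum_{i=1}^m\zeta_i\delta_{Z_i}\Big)\bigg\}.
\end{equation}
If $\alpha\le\pn$, then $\E[\Reg_\alpha(\hat\phi_\alpha)]\le\pn\,\omega_m$. For any $\alpha$, if the rule is built from an independent $(0,1]$-valued estimate $\hpn$ in place of $\pn$, then
\begin{equation}\label{eq:upper}
\E\big[\Reg_\alpha(\hat\phi_\alpha)\big]\le\omega_m+\frac1{4\sqrt m}+\E|\hpn-\pn|.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The identity is simplest at $\alpha=\pn$, where no thinning takes place:
\[
\E\big[U_\alpha(\hat\phi_\alpha)\big]=\E\sup_{A\in\cA}\widehat U_\alpha(A)-\pn\,\omega_m\qquad\text{for every }G.
\]
The first term on the right is the in-sample score of the empirical risk minimizer, including all of its overfitting. The hybrid rule earns that score on new hypotheses, less only the part that null data would also have produced. No procedure can guarantee a smaller deduction: when $G=\mu$, every rule has utility zero and the first term equals $\pn\omega_m$.

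The guarantee also applies to the hypotheses in hand. If each of $m+1$ hypotheses is tested with the rule fitted to the other $m$, then their expected average loss exceeds the risk of the best region by at most the stated bound.

\subsection{From decisions to probability forecasts}

The rules $\hat\phi_\alpha$ need not be monotone in $\alpha$, but they can be merged into one forecast. Generate the thinning variables for all levels from common uniforms, and set
\[
\hat g(x)=1-\int_0^1\hat\phi_\alpha(x)\,\mathrm d\alpha.
\]

\begin{theorem}\label{thm:brier}
Under the conditions of \eqref{eq:upper},
\[
\E\big[\Reg_{\cG_\cA}(\hat g)\big]\le2\omega_m+\frac1{2\sqrt m}+2\,\E|\hpn-\pn|.
\]
\end{theorem}

This has the same form as Theorem~4 of \citet{ws2026}, and it holds for any sample space, null distribution and class of regions. We prove it in Appendix~\ref{app:brier}.

\section{Lower bounds, with or without labels}\label{sec:lower}

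We now show that a procedure with small regret forces the null optimism to be small.

\begin{theorem}\label{thm:lower}
Let $m^{-1/2}\le r\le1$. Suppose that some procedure based on $m$ labeled observations satisfies, at level $\alpha=\pn$,
\[
\E\big[\Reg_\alpha(\hat\phi)\big]\le\pn(1-\pn)\,r\qquad\text{for every }G.
\]
Then $\omega_m\le Kr\log^2(e/r)$ for a universal constant $K$.
\end{theorem}

The usual packing arguments do not give this result. Null optimism can be large for a class that is small in $L_1(\mu)$, and a procedure can recover its losses by rejecting outside the class. Our proof, in Appendix~\ref{app:lower}, uses the procedure to describe the region that best fits a null sample. We run it on artificial alternatives that favor this region, and boost the outputs into approximations at every scale. The artificial data carry little information about the null sample, so the approximations cannot overfit it, and hence neither can the region.

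For Brier regret, a shorter argument establishes necessity (Appendix~\ref{app:brierlower}).

\begin{proposition}\label{prop:brierlower}
For all $m,n\ge1$, we have $\fB_m^\lab\ge4\pn^2(1-\pn)^2\,\omega_n^2-(m+1)^2/n$.
\end{proposition}

Both proofs use alternatives with atoms. For countable $\cA$ this is inessential: both statements remain true when $G$ is restricted to have a bounded density with respect to $\mu$, with no common bound imposed (Appendix~\ref{app:density}).

\section{Examples}\label{sec:examples}

We add $\emptyset$ and $\cX$ to each class where needed.

\paragraph{One $p$-value.} For initial intervals, the Dvoretzky--Kiefer--Wolfowitz inequality gives $\omega_m=O(m^{-1/2})$. We recover the dependence on $m$ in the bounds of \citet{ws2026}.

\paragraph{Two $p$-values per hypothesis.} Let $\mu$ be uniform on $[0,1]^2$ and let $\cA$ be the closed lower sets. Then $\cG_\cA$ consists of the lower semicontinuous predictors that are nondecreasing in each coordinate. The upward matching theorem \citep{rhee1988,leighton1989} gives $\omega_m=O(m^{-1/2}\log^{3/4}m)$, so both regrets have this order under every alternative. The class has infinite VC dimension. If the null were unknown and arbitrary, it could not be learned even from labels.

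\paragraph{Convex regions.} For the class in Proposition~\ref{prop:erm}, the bracketing entropy of planar convex sets gives $\omega_m=O(m^{-1/2})$ \citep[see][]{dudley2014}. The hybrid rule therefore converges at the parametric rate on a problem where empirical risk minimization has constant regret.

\paragraph{Finite bracketing is not necessary.} The following type of class is due to \citet{durst1980}. Let $A_2,A_3,\dots$ be independent under $\mu$, with $\mu(A_j)=1/j$. In any finite cover by brackets, one bracket contains sets whose measures have infinite sum. Their union has measure one, so that bracket has width at least $1/2$.

On the other hand, $V\sim\mathrm{Binomial}(m,p)$ satisfies $\E(V-mp-1)_+^4\le K'(mp)^2$ for a universal $K'$. For $mp\ge1$ this follows from the fourth central moment, and for $mp<1$ from $\mathbb P\{V=k\}\le(mp)^k/k!$. Hence
\[
m\omega_m\le1+\Big(K'm^2\sum_{j\ge2}j^{-2}\Big)^{1/4},
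\]
and the class is learnable at rate $m^{-1/2}$.

\paragraph{Finite covering numbers are not sufficient.} Let $\mu$ be uniform on $[0,1)$. For each $k\ge1$, let $\cA$ contain all unions of at most $k$ dyadic intervals of length $4^{-k}$. Only finitely many of these sets have measure above any given positive number, so $\cA$ is totally bounded in $L_1(\mu)$. But any $m$ points lie in members of arbitrarily small measure, so $\omega_m=1$. This class is not learnable, even with labels and absolutely continuous alternatives.

\section{Discussion}

Stochastically supervised classification has its own criterion for learnability. To learn whether a family of rejection regions is too rich for $m$ tests, an analyst can fit it to $m$ simulated nulls. The average excess mass found in that simulation bounds the regret of the hybrid rule under every alternative. It also comes within a squared logarithm of the worst-case classification regret of any procedure.

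\paragraph{Limitations and future directions.} We do not know whether the logarithmic gap in Theorem~\ref{thm:main} can be closed. The lower bound is proved at the level $\alpha=\pn$, and our bounds do not capture the improvement possible as $\alpha\to0$ or $\pn\to1$. For Brier regret we characterize learnability but not the rate, which should depend on a localized form of $\omega_m$. Small Brier regret also does not by itself bound the calibration error of $\hat g$. Finally, the hybrid rule is computationally feasible only when one can optimize over $\cA$.

\appendix

\section{Proofs of technical results}

\subsection{Proof of Proposition~\ref{prop:erm}}\label{app:erm}

\begin{proof}
Let $G$ be uniform on a closed arc of the unit circle, and let $A$ be the convex hull of the arc. If the arc is short enough, then
\[
U_\alpha(A)=\alpha(1-\pn)-(1-\alpha)\pn\,\mu(A)\ge\alpha(1-\pn)/2.
\]
A maximizer $\hat A$ has the same area as the convex hull of the sample points it contains, since otherwise that hull would score higher. So $\hat A$ either equals this polygon or lies in a line. In both cases it meets the circle in finitely many points. Hence $G(\hat A)=0$ and $U_\alpha(\hat A)\le0$.
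\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Write $D_k(x)=\Phi(N_k+\delta_x)-\Phi(N_k)$ and
\[
M_k=\sum_{i\le k}\xi_i\delta_{X_i}+\sum_{i>k}\zeta_i\delta_{Z_i},\qquad k=0,\dots,m.
\]
Then $M_k=N_k+\xi_k\delta_{X_k}$ and $M_{k-1}=N_k+\zeta_k\delta_{Z_k}$, so
\[
\Phi(M_k)-\Phi(M_{k-1})=\xi_kD_k(X_k)-\zeta_kD_k(Z_k).
\]
The variables $(\xi_k,X_k,\zeta_k,Z_k)$ are independent of $N_k$. The conditional mean of the right side given $N_k$ is therefore $U_\alpha(D_k)/b$. Summing over $k$ and using the linearity of $U_\alpha$ gives \eqref{eq:identity}.

Since the mean of a supremum is at least the supremum of the means, $(b/m)\,\E\Phi(M_m)\ge\sup_AU_\alpha(A)$. Thus
\[
\E\big[\Reg_\alpha(\hat\phi_\alpha)\big]\le\frac bm\,\E\Phi(M_0).
\]
If $\alpha\le\pn$, then $b=\pn$ and every $\zeta_i=1$, so the right side is $\pn\omega_m$. In general,
\[
\Phi(M_0)\le\sup_{A\in\cA}\sum_{i=1}^m\zeta_i\{1_A(Z_i)-\mu(A)\}+\Big(\sum_{i=1}^m(\zeta_i-\E\zeta_i)\Big)_+.
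\]
The first sum is the conditional mean of $\sum_i\{1_A(Z_i)-\mu(A)\}$ given $(\zeta_i)$ and the $Z_i$ with $\zeta_i=1$. By Jensen's inequality, its expected supremum is at most $m\omega_m$. The mean of the second term is at most half the standard deviation of $\sum_i\zeta_i$, hence at most $\sqrt m/4$. As $b\le1$, this proves \eqref{eq:upper} when $\hpn=\pn$.

The argument used no relation between $F$ and $\pn$. Conditionally on an independent $\hpn$, it gives the same bound for the utility $\alpha F(\phi)-\hpn\mu(\phi)$. Returning to $U_\alpha$ changes the utility difference between any $A$ and $\phi$ by at most $|\hpn-\pn|\,|\mu(A)-\mu(\phi)|\le|\hpn-\pn|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:brier}}\label{app:brier}

\begin{proof}
For any predictor $g$, expanding the square and integrating over $\alpha$ give
\begin{equation}\label{eq:mixture}
\BS(g)=\pn+F(g^2)-2\pn\,\mu(g)=1-\pn-2\int_0^1U_\alpha(\{g\le\alpha\})\,\mathrm d\alpha.
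\end{equation}
Let $d_\alpha(x)=1\{\hat g(x)\le\alpha\}-\hat\phi_\alpha(x)$. By the definition of $\hat g$, we have $\int_0^1d_\alpha(x)\,\mathrm d\alpha=0$. Also $(\alpha-\hat g(x))\,d_\alpha(x)\ge0$ for every $\alpha$, so $\int_0^1\alpha\,d_\alpha(x)\,\mathrm d\alpha\ge0$. It follows from \eqref{eq:utility} that
\[
\int_0^1U_\alpha(\{\hat g\le\alpha\})\,\mathrm d\alpha\ge\int_0^1U_\alpha(\hat\phi_\alpha)\,\mathrm d\alpha.
\]
Every $h\in\cG_\cA$ has $\{h\le\alpha\}\in\cA$, so \eqref{eq:mixture} yields $\Reg_{\cG_\cA}(\hat g)\le2\int_0^1\Reg_\alpha(\hat\phi_\alpha)\,\mathrm d\alpha$. Now apply \eqref{eq:upper}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

At $\alpha=\pn$, the utility is $\pn(1-\pn)(G-\mu)(\phi)$. Given $m$ draws from $G$, we can simulate a labeled sample by drawing the labels and putting fresh draws from $\mu$ in the null positions. Run the given procedure on this sample and average its output over all auxiliary randomness. Because utility is linear, this gives a deterministic map from $m$ points to a rule $L$ such that
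\begin{equation}\label{eq:learner}
\E\big[(G-\mu)(L)\big]\ge\sup_{A\in\cA}(G-\mu)(A)-r
\end{equation}
whenever the points are i.i.d.\ from a distribution $G$.

Since $\omega_m\le1$, we may assume $r\le1/32$. Choose an integer $J\ge2$ such that
\[
\eta=2^{-J}\in[8r,16r).
\]
Note that $m\eta^2\ge64$.

We first turn \eqref{eq:learner} into a way of approximating a member of $\cA$. The construction takes as input a set $A\in\cA$, a probability measure $\nu$, and a scale $\delta=2^{-j}$ with $1\le j\le J$. It returns a set $C$, according to one of three cases. If $\nu(A)<\delta$, it returns $\emptyset$. Otherwise, if $\mu(A^c)<\delta$, it returns $\cX$. In the remaining case it runs $T=6j$ rounds. In round $t$, define probability measures by
\[
\frac{\mathrm dP_t}{\mathrm d\nu}=1_A\min\Big\{\frac1\delta,\ c_t\,e^{\sum_{s<t}(1-L_s)}\Big\},\qquad
\frac{\mathrm dQ_t}{\mathrm d\mu}=1_{A^c}\min\Big\{\frac1\delta,\ c_t'\,e^{\sum_{s<t}L_s}\Big\}.
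\]
Normalizing constants $c_t,c_t'>0$ exist because $\nu(A)\ge\delta$ and $\mu(A^c)\ge\delta$. As $\eta\le\delta$,
\[
G_t=\mu+\eta(P_t-Q_t)
\]
is a probability measure. Draw $m$ fresh points from $G_t$, and let $L_t$ be the resulting rule. After the last round, return $C=\{\sum_{t\le T}L_t>T/2\}$. The set $C$ is determined by the case that occurred and the points that were drawn.

\begin{lemma}\label{lem:boost}
The construction satisfies $\E\,\nu(A\setminus C)\le2\delta$ and $\E\,\mu(C\setminus A)\le2\delta$.
\end{lemma}

\begin{proof}
The first two cases are immediate. In the third, $(G_t-\mu)(A)=\eta$, so \eqref{eq:learner} gives
\begin{equation}\label{eq:edge}
\E\big[P_t(1-L_t)+Q_t(L_t)\mid\text{earlier rounds}\big]\le r/\eta\le1/8.
\end{equation}
Let $H_t=\sum_{s\le t}(1-L_s)$ and $p_t=\mathrm dP_t/\mathrm d\nu$. Let $\mathcal P$ be the set of probability measures on $A$ whose density with respect to $\nu$ is at most $1/\delta$, and define
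\[
\Psi_t=\sup_{P\in\mathcal P}\big\{P(H_t)-\KL(P\|\nu)\big\}.
\]
Then $\Psi_0\le0$. On $A$, the function $H_{t-1}-\log p_t+\log c_t$ is nonnegative and vanishes unless $p_t=1/\delta$. Its integral over $P\in\mathcal P$ is therefore largest at $P=P_t$. Hence, for $P\in\mathcal P$,
\[
P(H_{t-1})-\KL(P\|\nu)+\KL(P\|P_t)=P(H_{t-1}-\log p_t)\le P_t(H_{t-1}-\log p_t)\le\Psi_{t-1}.
\]
We combine this with the Donsker--Varadhan inequality, which states that for bounded $f$,
\begin{equation}\label{eq:dv}
P(f)\le\KL(P\|Q)+\log Q(e^f).
\end{equation}
Taking $Q=P_t$ and $f=1-L_t$ gives $\Psi_t\le\Psi_{t-1}+\log P_t(e^{1-L_t})$. Since $e^u\le1+2u$ on $[0,1]$, \eqref{eq:edge} implies $\E e^{\Psi_T}\le(5/4)^T\le e^{T/4}$.

On $A\setminus C$ we have $H_T\ge T/2$. If $\nu(A\setminus C)\ge\delta$, then $\nu(\cdot\mid A\setminus C)$ belongs to $\mathcal P$, and so $\Psi_T\ge T/2-\log(1/\delta)$. By Markov's inequality, this event has probability at most
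\[
e^{-T/4}/\delta=(2e^{-3/2})^j\le\delta.
\]
The first bound follows. The same argument with $(\mu,A^c,Q_t,L_t)$ in place of $(\nu,A,P_t,1-L_t)$ gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $S=(Z_1,\dots,Z_m)$ be a null sample with empirical distribution $\mu_m$. Select $A=A(S)\in\cA$ such that $\E[(\mu_m-\mu)(A)]\ge\omega_m-\eta$.

Given $S$, run the construction $J+1$ times independently. For $j=1,\dots,J$, use $\nu=\mu$ and $\delta=2^{-j}$ to obtain $C_j$. In the last run, use $\nu=\mu_m$ and $\delta=\eta$ to obtain $C_*$. Put $B=C_*\setminus C_J$. We have $A\subset C_J\cup B\cup(A\setminus C_*)$ and $\mu(A)\ge\mu(C_J)-\mu(C_J\setminus A)$. Lemma~\ref{lem:boost}, applied conditionally on $S$, thus gives
\begin{equation}\label{eq:split}
\omega_m\le\E\big[(\mu_m-\mu)(C_J)\big]+\E\,\mu_m(B)+5\eta.
\end{equation}
We bound the two expectations by comparison with a reference experiment, in which the record of each run is independent of $S$ and of the other records.

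\medskip\noindent\emph{Step 1: the approximations under $\mu$ do not overfit.}
Let $W_j$ record the case and the points drawn in run $j$. Under the reference law, the case is uniform on its three values, and any points drawn are i.i.d.\ from $\mu$. In the actual run, $P_t$ and $Q_t$ are mutually singular and have $\mu$-densities at most $2^j$. Therefore
\[
\KL(G_t\|\mu)\le\chi^2(G_t\|\mu)\le2\cdot2^j\eta^2.
\]
By the chain rule, the divergence of the law of $W_j$ given $S$ from its reference law is at most
\[
\log3+6j\cdot m\cdot2\cdot2^j\eta^2\le\kappa_j:=13j\,2^jm\eta^2.
\]

Set $C_0=\emptyset$, let $W_0$ be empty, and put $f_j=1_{C_j}-1_{C_{j-1}}$. This function is determined by $(W_{j-1},W_j)$, and Lemma~\ref{lem:boost} gives $\E\,\mu(f_j^2)\le12\cdot2^{-j}$. For $0<\lambda\le1$, the inequality $e^u\le1+u+u^2$ on $[-1,1]$ shows that
\[
\exp\big\{\lambda m(\mu_m-\mu)(f_j)-\lambda^2m\,\mu(f_j^2)\big\}
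\]
has mean at most one in the reference experiment. The actual law of $(S,W_{j-1},W_j)$ has divergence at most $2\kappa_j$ from the reference law. Applying \eqref{eq:dv} with $\lambda=2^j\eta\le1$,
\[
\E\big[(\mu_m-\mu)(f_j)\big]\le12\cdot2^{-j}\lambda+\frac{2\kappa_j}{\lambda m}=(12+26j)\,\eta.
\]
Summing over $j$ gives
\begin{equation}\label{eq:step1}
\E\big[(\mu_m-\mu)(C_J)\big]\le38J^2\eta.
\end{equation}

\medskip\noindent\emph{Step 2: the remainder holds few sample points.}
In the last run, $P_t$ is supported on $S$, so we record draws from it by their indices. Generate each point from $G_t$ as follows. With probability $\eta$, choose an index $i$ with probability $p_t(Z_i)/m$, use the point $Z_i$, and record only $i$. Otherwise, draw a point from $(\mu-\eta Q_t)/(1-\eta)$ and record that point. Let $W_*$ be this record together with the case, and let $I$ be the set of recorded indices. Then $C_*$ is determined by $W_*$ and $(Z_i)_{i\in I}$, and $\E|I|\le6Jm\eta$.

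Under the reference law, the case is again uniform. Each entry is independently a uniform index with probability $\eta$, and a draw from $\mu$ otherwise. The likelihood ratio of an entry is at most $1/\eta$ for an index and at most $1/(1-\eta)$ for a point. The divergence of the law of $W_*$ given $S$ from its reference law is thus at most
\[
\log3+6Jm\Big\{\eta\log\frac1\eta+(1-\eta)\log\frac1{1-\eta}\Big\}\le\log3+6Jm\eta\log\frac e\eta\le\kappa_*:=13J^2m\eta.
\]

In the reference experiment, condition on $W_J$, $W_*$ and $(Z_i)_{i\in I}$. The set $B$ is then fixed, while the other $Z_i$ are still i.i.d.\ from $\mu$. Hence
\[
\exp\Big\{\sum_{i\notin I}1_B(Z_i)-2m\,\mu(B)\Big\}
\]
has reference mean at most one. In the actual experiment, Lemma~\ref{lem:boost} gives
\[
\E\,\mu(B)\le\E\,\mu(C_*\setminus A)+\E\,\mu(A\setminus C_J)\le4\eta.
\]
Using \eqref{eq:dv} and $\kappa_J=13Jm\eta$, we obtain
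\begin{equation}\label{eq:step2}
\E\,\mu_m(B)\le\frac{\E|I|}m+2\,\E\,\mu(B)+\frac{\kappa_J+\kappa_*}m\le40J^2\eta.
\end{equation}

Substituting \eqref{eq:step1} and \eqref{eq:step2} into \eqref{eq:split} gives $\omega_m\le83J^2\eta$. The theorem follows because $\eta<16r$ and $J\le\log_2(1/r)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:brierlower}}\label{app:brierlower}

\begin{proof}
Take the random alternative $G=\mu_n$, the empirical distribution of $n$ hidden draws from $\mu$. Consider the $m$ training pairs together with one test pair. Except with probability at most $(m+1)^2/n$, their non-null statistics use distinct hidden draws. After averaging over $G$, their joint law is therefore within $(m+1)^2/n$ in total variation of the law under $G=\mu$. Under that law, the test label is independent of everything the procedure sees. So the average Brier score of any procedure is at least $\pn(1-\pn)-(m+1)^2/n$.

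Now fix $G$, and let $A\in\cA$ satisfy $G(A)>\mu(A)$. The predictor $h(X)=\E[Y\mid1_A(X)]$ takes its smaller value on $A$, so it belongs to $\cG_\cA$. Its score is
\[
\BS(h)=\mathrm{Var}(Y)-\frac{\mathrm{Cov}(Y,1_A(X))^2}{\mathrm{Var}(1_A(X))}\le\pn(1-\pn)-4\pn^2(1-\pn)^2\{G(A)-\mu(A)\}^2.
\]
When $G(A)=\mu(A)$, the constant predictor $\pn$ satisfies the same bound. Optimize over $A$, average over $G$, and apply Jensen's inequality.
\end{proof}

\subsection{Alternatives with bounded densities}\label{app:density}

Suppose $\cA$ is countable, and let $\cA'$ be a finite subclass containing $\emptyset$ and $\cX$. The cells of positive null probability in the partition generated by $\cA'$ form a finite sample space. Any alternative $G'$ on this space lifts to $G=\sum_cG'(c)\,\mu(\cdot\mid c)$, which has a bounded $\mu$-density.

A procedure on $\cX$ gives one on the finite space: replace each observed cell $c$ by a draw from $\mu(\cdot\mid c)$, and average the output over each cell. This preserves utility and, by convexity, does not increase the Brier score. Theorem~\ref{thm:lower} and Proposition~\ref{prop:brierlower}, applied on the finite space, give the claimed bounds with the null optimism of $\cA'$. Let $\cA'$ increase to $\cA$ and use monotone convergence.

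\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $\pn(1-\pn)\,\epsilon_m$ be the minimax regret of labeled procedures at $\alpha=\pn$, so that $\pn(1-\pn)\,\epsilon_m\le\fC_m^\lab$. The hypothesis of Theorem~\ref{thm:lower} holds with
\[
r_m=\min\big\{1,\max(2\epsilon_m,m^{-1/2})\big\},
\]
where the rule $\phi=0$ covers the case $r_m=1$.

(a) Taking $G=\mu$ shows that all four minimax regrets are nonnegative, and labels cannot increase them. If $\omega_m\to0$, they vanish by Theorems~\ref{thm:upper} and~\ref{thm:brier}. If $\fC_m^\lab\to0$, then $r_m\to0$, and Theorem~\ref{thm:lower} gives $\omega_m\to0$. If $\fB_m^\lab\to0$, let $n\to\infty$ and then $m\to\infty$ in Proposition~\ref{prop:brierlower}.

(b) Put $v=\mu(A_0)(1-\mu(A_0))$ and $t=v/(8\sqrt m)$, and consider the alternatives
\[
G_\pm=\mu\pm t\big\{\mu(\cdot\mid A_0)-\mu(\cdot\mid A_0^c)\big\}.
\]
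We have $\chi^2(G_\pm\|\mu)=t^2/v$. By Pinsker's inequality, the two laws of the labeled sample are within $1/4$ in total variation. For any procedure, let $d=\mu(\hat\phi\mid A_0)-\mu(\hat\phi\mid A_0^c)\in[-1,1]$. Compare the procedure with $A_0$ under $G_+$ and with $\emptyset$ under $G_-$. After division by $\pn(1-\pn)$, the two regrets sum to at least
\[
t(1-\E_+d)+t\,\E_-d\ge t/2.
\]
Hence $\epsilon_m\ge v/(32\sqrt m)$ and $r_m\le32\epsilon_m/v$. Since $\log(e/r_m)\le\log(em)$, Theorem~\ref{thm:lower} gives the lower bound.

For the upper bound, Theorem~\ref{thm:upper} at $\alpha=\pn$ shows that
\[
\omega_m\ge(1-\pn)\,\epsilon_m\ge\frac{(1-\pn)\,v}{32\sqrt m}.
\]
The term $1/(4\sqrt m)$ in \eqref{eq:upper} is therefore at most a constant multiple of $\omega_m$.
\end{proof}

\end{document}
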